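# On the Limits of Multi-label Heads for Compressing Rule Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule with several labels in its head can replace several single-label rules that have the same body. In an ordered rule list, however, different labels may need the same bodies in different orders. We ask how many multi-label rules are required when each of $n$ labels has an error-free single-label list over the same $s$ bodies. A simple covering algorithm needs at most $s\cdot\min(n,s)$ rules. We prove that this is nearly optimal, even if new conjunctive bodies and many errors are allowed. For every $\varepsilon>0$ there are such data sets on which any list of $s^{1-\varepsilon}\min(n,s)$ rules has Hamming accuracy at most $\frac12+s^{-\Omega(1)}$. For error-free lists, a lower bound of $\Omega(s^2/\log s)$ holds for arbitrary bodies, including bodies with label conditions.

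## 1 Introduction

In multi-label classification (MLC), a model predicts for each instance which of $n$ labels are present. Rule lists are attractive models for this task because they can be read and checked, provided that they are short. Learning a separate list for every label works against this, as the model grows with the number of labels.

Rapp, Loza Mencía and Fürnkranz [11] therefore study rules whose heads assign values to any subset of the labels. They use anti-monotonicity and decomposability of evaluation measures to find the best head for a given body, and they conclude that combining such rules into a good theory needs further work. Klein et al. [7] obtain more compact models experimentally by favoring larger heads. Neither work addresses how much shorter a list can become through multi-label heads, however these are chosen.

We examine this question in a seemingly favorable situation: every label is predicted perfectly by its own list, and all lists use the same $s$ bodies. If the rules were unordered, uniting the heads of equal bodies would leave $s$ rules. In a list, labels may disagree about which body takes priority, so bodies may have to be repeated. A learner could still hope to avoid the repetitions by inventing new bodies or by accepting some errors.

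Our main result (Theorem 1 in Section 3) is that, in the worst case, neither option helps substantially. Nearly $s\cdot\min(n,s)$ rules are needed to do noticeably better than guessing, even when all labels use *the same single-label rules* and differ only in their order. For $n\le s$, multi-label heads then save only a factor $s^{o(1)}$ over concatenating the $n$ lists. Theorem 2 shows that, for error-free lists, label conditions do not remove the nearly quadratic cost either. Section 4 gives the matching algorithm and shows that the cost disappears for independent bodies if small errors are allowed.

## 2 Preliminaries

A data set is a sequence of examples, each consisting of an attribute vector and a label vector in $\{0,1\}^n$. We write $[b]=\{1,\dots,b\}$.

### 2.1 Multi-label rule lists

We use the partial predictions of [11]. In a rule $\hat Y\leftarrow B$, the head $\hat Y$ assigns 0 or 1 to some of the labels. Unless stated otherwise, the body $B$ is a conjunction of any number of conditions, each comparing an attribute with a constant. A rule *covers* the examples that satisfy its body.

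In a list, each label is decided by the first covering rule whose head contains it. If there is no such rule, the label is predicted as 0. The *Hamming accuracy* is the fraction of example–label pairs that are predicted correctly.

**Definition 1 (Shared bodies).** A data set has *$s$ shared bodies* if there is a set of at most $s$ bodies such that each label is predicted without error by some list of single-label rules with bodies from this set.

Each of these lists can be assumed to have at most $s$ rules, since a second occurrence of a body decides nothing.

### 2.2 Priority labels

Both lower bounds use the following labels. For every element $u$ of a set of size $N$ there are two binary attributes $z_u,z'_u$. We call $u$ *active* if $z_u=z'_u$ and denote the set of active elements by $S$.

**Definition 2 (Priority label).** Let $\pi$ be a linear order of the elements, and let $u^*$ be the first active element in this order. The label $\lambda_\pi$ has the value $z_{u^*}$, or 0 if $S=\emptyset$.

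This label is computed by listing the rules
$$\hat y=1\leftarrow z_u=1\wedge z'_u=1,\qquad \hat y=0\leftarrow z_u=0\wedge z'_u=0$$
in the order $\pi$. Any data set with priority labels thus has $2N$ shared bodies.

### 2.3 Increasing subsequences

Let $W$ be a word over an alphabet ordered by $\pi$. We write $\operatorname{lis}_\pi(W)$ for the length of its longest increasing subsequence, where increasing always means strictly increasing. A *segment* is a contiguous part of $W$. For real $k>0$, let $J^\pi_k(W)$ be the largest number of disjoint segments that each contain an increasing subsequence of length at least $k$.

## 3 Lower bounds on the length of multi-label rule lists

We associate with a rule list the word formed by the elements that its bodies mention. Section 3.1 constructs orders such that a short word has a long increasing subsequence for only a few of them. Section 3.2 constructs one distribution of examples under which predicting any $\lambda_\pi$ requires a long $\pi$-increasing subsequence. In Sections 3.1 to 3.3, $b=2^p$ with an integer $p\ge2$.

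### 3.1 Conflicting orders

**Lemma 1.** *There are linear orders $\sigma_1,\dots,\sigma_b$ of $[b]$ such that, for every word $V$ over $[b]$ and every $k\in[b]$,*
$$\frac1b\sum_{i=1}^bJ_k^{\sigma_i}(V)\le\frac{72p^2|V|}{k^2}.$$

*Proof.* For $k\le p$ this follows from $J_k^{\sigma_i}(V)\le|V|/k$, so let $k>p$. Choose the orders independently and uniformly. Under one random order, a word of length $\ell\le k^2/30$ has an increasing subsequence of length $k$ with probability at most
$$\binom{\ell}{k}\frac1{k!}\le\Big(\frac{e^2\ell}{k^2}\Big)^k\le4^{-k}.$$
The probability that this happens for at least $y=\lceil3p\ell/k\rceil$ of the orders is at most $b^y4^{-ky}\le2^{-ky}\le b^{-3\ell}$. Summing over all $k$ and all such words gives at most $b\sum_{\ell\ge1}b^{-2\ell}<1$. We can therefore fix the orders so that, for $p<k\le b$:

> $(*)$ A word of length $\ell\le k^2/30$ has an increasing subsequence of length $k$ for at most $3p\ell/k$ of the orders.

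For a position $a$ of $V$, let $\ell_i(a)$ be the least length of a segment that contains both $a$ and a $\sigma_i$-increasing subsequence of length $k$. Put $\ell_i(a)=\infty$ if there is none. Then $J_k^{\sigma_i}(V)\le\sum_a1/\ell_i(a)$, because the positions of each counted segment contribute at least 1.

Fix $a$, and let $x$ be the $j$-th smallest of $\ell_1(a),\dots,\ell_b(a)$. If $x\le k^2/60$, all segments of length at most $x$ that contain $a$ lie in one segment of length at most $2x$, and $(*)$ gives $j\le6px/k$. In every case, therefore, $1/x\le60/k^2+6p/(jk)$. Hence
$$\sum_i\frac1{\ell_i(a)}\le\frac{60b}{k^2}+\frac{6p(p+1)}k\le\frac{72p^2b}{k^2}.$$
Summing over $a$ proves the claim. ∎

Let $\Pi_d$ be the family of $b^d$ lexicographic orders of $[b]^d$ obtained by choosing one of $\sigma_1,\dots,\sigma_b$ for each coordinate. Put $A=72p^2(p+1)^3$.

**Lemma 2.** *For every word $W$ over $[b]^d$ and every real $k>0$, at most $(Ab)^d|W|/k^2$ members $\pi$ of $\Pi_d$ satisfy $\operatorname{lis}_\pi(W)\ge k$.*

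*Proof.* We show by induction on $d$ that a uniform $\pi\in\Pi_d$ satisfies
$$\mathbb E\,J_k^\pi(W)\le A^d|W|/k^2.\tag{1}$$
This suffices, as $\operatorname{lis}_\pi(W)\ge k$ implies $J_k^\pi(W)\ge1$. For $d=0$ the alphabet has one letter, so $J_k^\pi(W)$ equals $|W|$ for $k\le1$ and 0 otherwise.

For $d\ge1$ write $\pi=(\sigma,\pi')$, where $\sigma$ orders the first coordinate. Let $W_c$ consist of the letters of $W$ with first coordinate $c$, with that coordinate removed. For $j\in\{1,2,4,\dots,b\}$ put $k_j=k/(j(p+1))$.

In an increasing subsequence of length at least $k$, there is a $j$ such that at least $j$ values of the first coordinate occur at least $k_j$ times each. Otherwise, sort the values by decreasing frequency. For each $j$, those of ranks $j,\dots,2j-1$ contribute fewer than $jk_j$ letters, so the total is less than $k$.

Fix $j$. A family of intervals with at most $t$ pairwise disjoint members can be hit by $t$ points, chosen greedily from the left. We can thus mark at most $J_{k_j}^{\pi'}(W_c)$ positions of $W_c$ so that every segment of $W_c$ with a $\pi'$-increasing subsequence of length at least $k_j$ contains a mark. Do this for all $c$, and let $V_j$ be the word of first coordinates at the marked positions of $W$. This word does not depend on $\sigma$.

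Within an increasing subsequence, the letters with first coordinate $c$ are consecutive. If there are at least $k_j$ of them, a mark of $W_c$ lies in the segment they span. So each segment counted by $J_k^\pi(W)$ contains, for some $j$, a $\sigma$-increasing subsequence of $V_j$ of length $j$. Therefore $J_k^\pi(W)\le\sum_jJ_j^\sigma(V_j)$. Lemma 1 and the induction hypothesis give
$$\mathbb E\,J_k^\pi(W)\le\sum_j\frac{72p^2}{j^2}\cdot\frac{A^{d-1}|W|}{k_j^2}=\frac{A^d|W|}{k^2}.\qquad∎$$

### 3.2 Examples that are sensitive to every order

We view $[b]^d$ as the set of leaves of the complete $b$-ary tree of height $d$. Each edge is *open* independently with probability $q=2/b$, and $S$ is the set of leaves whose path from the root is open.

Let $\theta_h$ be the probability that a node of height $h$ has an open path down to a leaf. Then $\theta_0=1$, and $\theta_h\ge\frac12$ implies $\theta_{h+1}=1-(1-q\theta_h)^b\ge1-e^{-1}$. Thus $\theta_h\ge\frac12$ for all $h$. In particular, $\Pr[S\ne\emptyset]\ge\frac12$.

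Fix an order $\pi\in\Pi_d$ and an integer $1\le\kappa<d$. We use the following notions.

- Two distinct leaves *split at level $h$* if their lowest common ancestor has height $h$.
- A *branch* at level $h$ is the subtree of a node of height $h-1$, together with the edge to its parent. A branch $y$ is *alive* if it contains an open path from that parent to a leaf. This has probability $\rho_y=q\theta_{h-1}\in[1/b,1/2]$.
- The *side branches* of a leaf $u$ are the branches that leave its root path. Each lies entirely *earlier* or entirely *later* than $u$ in $\pi$.
- A *cell* is the set of leaves below a node of height $\kappa$.

**Definition 3 (Terms).** A *term* is a pair $(P,Q)$ of disjoint sets of leaves. It is *true* if $P\subseteq S$ and $Q\cap S=\emptyset$. It is *anchored* if every cell that meets $Q$ also meets $P$. For a set of levels $H\supseteq[\kappa]$, an *$H$-term* is an anchored term in which any two leaves of $P\cup Q$ split at a level in $H$.

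In a sequence of terms $(P_j,Q_j)$, a *chain* of length $\ell$ consists of indices $j_1<\dots<j_\ell$ and leaves $u_1<_\pi\dots<_\pi u_\ell$ with $u_i\in P_{j_i}$.

**Lemma 3.** *Consider a sequence of $H$-terms with $|P_j|\le w$ and no chain longer than $K$. The probability that there is a first true term $j$ and that $u^*\in P_j$ is at most*
$$K\,8^d\,b^{|H|+\kappa-d}+\sqrt w\,e^{-\kappa/(4b)}.$$

*Proof.* Let $\omega$ be an independent sample of all edge states. For a leaf $u$, let $\Pr_u$ be the distribution in which the path to $u$ is open, the side branches of $u$ at levels in $H$ are copied from $\omega$, and the other side branches are sampled afresh. We call the latter *free*. Averaging $\Pr_u$ over $\omega$ gives the original distribution conditioned on $u\in S$. Define
$$\begin{aligned}
\alpha(u)&=q^d\Pr\nolimits_u[\text{there is a first true term }j\text{, and }u\in P_j],\\
\mu(u)&=q^d\Pr\nolimits_u[u=u^*],\\
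\beta(u)&=q^d\Pr\nolimits_u[\text{both events hold}].
\end{aligned}$$
Then $\mathbb E_\omega\sum_u\alpha(u)\le w$ and $\mathbb E_\omega\sum_u\mu(u)\le1$. The probability to be bounded is $\mathbb E_\omega\sum_u\beta(u)$.

*Factorization.* Fix $\omega$ and $u$. Call a term *attached* to a free side branch $y$ if it has a leaf in $y$. Let $h\notin H$ be the level of $y$. An attached term has no leaf outside $y$ below the parent of $y$, as this would cause a split at level $h$. All its leaves outside $y$ must therefore lie in side branches at levels in $H$ above $h$. In particular, it does not contain $u$ and is attached to no other free branch. Since $h>\kappa$, the leaves of $y$ form a union of cells. As the term is anchored, it is false unless $y$ is alive.

The truth values of the unattached terms are fixed under $\Pr_u$. Call $u$ a *candidate* if there is a first true unattached term and its set $P$ contains $u$. Let $\tau(u)$ be the index of that term. All other leaves have $\beta(u)=0$.

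Let $g_y(t)$ be the probability, given that $y$ is alive, that no term attached to $y$ with index less than $t$ is true. This function is non-increasing in $t$. It is the same for all leaves that have $y$ as a side branch, since these leaves share their path and side branches above the parent of $y$.

For a candidate $u$ put $G_y=1-\rho_y+\rho_yg_y(\tau(u))$. Let $\chi\in\{0,1\}$ indicate that no earlier side branch at a level in $H$ is alive. The free branches are independent, so, with products over free side branches,
$$\alpha(u)=q^d\prod_yG_y,\qquad\mu(u)=q^d\chi\prod_{y\text{ earlier}}(1-\rho_y),\qquad\beta(u)=\mu(u)\prod_{y\text{ later}}G_y.$$
Consequently,
$$\beta(u)^2\le\alpha(u)\mu(u)\prod_{y\text{ earlier}}\frac{1-\rho_y}{G_y}\prod_{y\text{ later}}G_y,\tag{2}$$
and every factor in the two products is at most 1.

*Candidates with many irregular levels.* Call a level $h\notin H$ *regular* for $u$ if, at this level, $g_y(\tau(u))<\frac12$ for all earlier side branches and $g_y(\tau(u))\ge\frac12$ for all later ones. The other levels outside $H$ are *irregular*. Each irregular level contributes to (2) a factor of at most $1-\rho_y/2\le e^{-1/(2b)}$. For an earlier branch this uses $1-\rho_y\le(1-\rho_y/2)^2$.

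A candidate with more than $\kappa$ irregular levels thus satisfies $\beta(u)\le e^{-\kappa/(4b)}\sqrt{\alpha(u)\mu(u)}$. By the Cauchy–Schwarz inequality, these candidates contribute at most $\sqrt w\,e^{-\kappa/(4b)}$ in expectation.

*The remaining candidates.* The *type* of such a candidate consists of its set $I$ of irregular levels, the child that its path takes at each level in $H\cup I$, and the parity of the $\pi$-rank of the child taken at every level. There are at most $4^db^{|H|+\kappa}$ types.

Two candidates $u<_\pi u'$ of the same type split at a level that is regular for both. The ranks of their children at this level differ by at least 2. So some branch $y$ at this level is later than $u$ and earlier than $u'$. Then
$$g_y(\tau(u))\ge\tfrac12>g_y(\tau(u')),$$
which implies $\tau(u)<\tau(u')$. The candidates of one type thus form a chain, and there are at most $K$ of them. Since $\beta(u)\le(2/b)^d$, all types together contribute at most $K8^db^{|H|+\kappa-d}$. ∎

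We now pass from $H$-terms to arbitrary tests on few leaves.

**Lemma 4.** *Let $R_1,\dots,R_L$ be sets of at most $w$ leaves, and let $f_i$ be a predicate that depends only on $S\cap R_i$. Let $W$ be a word that lists the elements of $R_1$, then those of $R_2$, and so on. Suppose that $\operatorname{lis}_\pi(W)\le D$. For every integer $r\ge1$, the probability that there is a first true predicate $f_i$ and that $u^*\in R_i$ is at most*
$$wq^\kappa+L(wq^\kappa)^r+d^r\Big(wD\,8^d\,b^{2\kappa+r-d}+\sqrt w\,e^{-\kappa/(4b)}\Big).\tag{3}$$

*Proof.* Replace each $f_i$ by the terms $(P,R_i\setminus P)$, one for each value $P$ of $S\cap R_i$ that satisfies it. The event in question implies that the first true term has $u^*\in P$. Next, anchor each term by deleting from $Q$ all leaves whose cell does not meet $P$.

Let $F_j$ be the event that $j$ is the first true anchored term, and let $v$ be a leaf deleted from term $j$. Let $e$ be the edge entering the top node of the cell of $v$. Condition on all edges except $e$ and those below it. Closing $e$ makes every anchored term that meets this cell false, and leaves all others, including term $j$, unchanged. Hence, if $F_j$ is possible under the conditioning, it holds whenever $e$ is closed and so has conditional probability at least $\frac12$. The conditional probability of $v\in S$ is at most $q^{\kappa+1}\le q^\kappa/2$. It follows that
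$$\Pr[F_j\text{ and }v\in S]\le q^\kappa\Pr[F_j].$$
Sum over $j$ and $v$. Except with probability $wq^\kappa$, the first true anchored term, if there is one, is also true in its original form. It is then the first true original term, because anchoring only weakens terms.

Any $r$ leaves in different cells are all active with probability at most $q^{\kappa r}$. So, except with probability $L(wq^\kappa)^r$, no $R_i$ has active leaves in $r$ different cells. Every true anchored term then meets fewer than $r$ cells, and its leaves split at fewer than $r$ levels above $\kappa$. It is thus an $H$-term for one of at most $d^r$ sets $H\supseteq[\kappa]$ with $|H|\le\kappa+r$.

If the first true anchored term is an $H$-term, it is also the first true term in the subsequence of all $H$-terms. In a chain, at most $w$ leaves come from terms of the same $f_i$, and keeping one for each $i$ gives an increasing subsequence of $W$. We may therefore apply Lemma 3 with $K=wD$ to each $H$. Adding the bounds gives (3). ∎

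### 3.3 Lists that may make errors

**Theorem 1.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that the following holds for all sufficiently large $s$ and all $n\ge1$. There is a data set with $n$ priority labels, at most $s$ binary attributes, $s^4$ examples and $s$ shared bodies on which every list of at most*
$$s^{1-\varepsilon}\min(n,s)$$
*multi-label rules has Hamming accuracy at most $\frac12+s^{-\gamma}$.*

*Proof.* Assume $\varepsilon\le1$. Since $A=O(\log^5b)$, we can fix $b=2^p$ with $b^{\varepsilon/8}\ge16$ and $b^{\varepsilon/2}\ge2A$. All asymptotic constants below depend only on $\varepsilon$. Let $N=b^d$ be the largest power of $b$ with $2N\le s$, and put
$$n'=\min(n,N),\quad w=\lceil3\log_2s\rceil,\quad\kappa=\lceil\varepsilon d/16\rceil,\quad r=\lceil96/\varepsilon\rceil,\quad D=N^{1-\varepsilon/4}.$$

Assign the members of $\Pi_d$ to the $n$ labels as evenly as possible. Each is used at most $2n/n'$ times. To generate an example, draw $S$ as in Section 3.2, conditioned on $S\ne\emptyset$. Then draw independent uniform bits $z_u$, and choose $z'_u$ so that exactly the leaves in $S$ are active. We first bound the accuracy under this distribution.

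Consider a list of the permitted length $L$. As $s<2bN$, we have $L\le4b^2n'N^{1-\varepsilon}$, and also $L\le s^2$. The attributes are binary, so we may assume that every condition fixes the value of one attribute.

*Long bodies.* Given $S$, a body that mentions more than $w$ leaves is satisfied with probability at most $2^{-w}\le s^{-3}$. Deleting all such rules changes the accuracy by at most $1/s$. Let $R_i$ be the set of leaves mentioned by the $i$-th remaining body, and let $W$ list these sets in turn.

*Exceptional labels.* Call $\lambda_\pi$ exceptional if $\operatorname{lis}_\pi(W)>D$. By Lemma 2, the fraction of exceptional labels is at most
$$\frac2{n'}\cdot\frac{(Ab)^dwL}{D^2}\le8b^2w\,(Ab^{-\varepsilon/2})^d\le8b^2w\,2^{-d}.$$

*Other labels.* Fix a label $\lambda_\pi$ that is not exceptional, and keep only the rules whose head contains it. Let $F$ be the event that there is a first covering rule and that its body mentions $u^*$. For fixed $z$, the $i$-th body is a predicate of $S\cap R_i$, so Lemma 4 applies. Our parameters satisfy
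$$w=O(d),\qquad q^\kappa\le N^{-\varepsilon/32},\qquad q^{\kappa r}\le N^{-3},\qquad D\,8^db^{2\kappa+r-d}\le b^{r+2}2^{-d}.$$
Thus every summand of (3) is $e^{-\Omega(d)}$. Conditioning on $S\ne\emptyset$ costs at most a factor of 2, so $\Pr[F]\le e^{-\Omega(d)}$.

Pair each example with the one obtained by flipping both $z_{u^*}$ and $z'_{u^*}$. The two have the same probability and opposite values of $\lambda_\pi$. Suppose that neither lies in $F$. The earliest rule that covers either of them then does not mention $u^*$, so it covers both. If there is no such rule, both are predicted as 0. In either case exactly one of the two predictions is correct. The other pairs have total probability at most $2\Pr[F]$, so the accuracy on $\lambda_\pi$ is at most $\frac12+\Pr[F]$.

Averaging over the labels gives a Hamming accuracy of at most $\frac12+e^{-\Omega(d)}=\frac12+s^{-\Omega(1)}$.

*A finite data set.* Single-label lists with at most $s^2$ rules over at most $s$ binary attributes compute $e^{O(s^3)}$ different functions. Draw $s^4$ independent examples. By Hoeffding's inequality and a union bound, with positive probability the empirical accuracy of every such function on each of the at most $N$ distinct labels is within $O(s^{-1/2})$ of its expectation. Such a sample has the required property for a suitable $\gamma>0$. ∎

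### 3.4 Arbitrary bodies and label conditions

The rules of [9, 11] may also test labels that earlier rules have predicted. In a fixed list, such a rule still covers a fixed set of examples. The next bound therefore includes these rules.

**Theorem 2.** *For all sufficiently large $s$ there is a data set with $s$ shared bodies on which every error-free list has $\Omega(s^2/\log s)$ rules, even if a body may be an arbitrary set of examples.*

*Proof.* Let $N=8\lfloor s/16\rfloor$. Take all $N!$ priority labels on $[N]$, and take all attribute vectors as examples. Put
$$w=\lceil8\ln(4N^2)\rceil,\qquad\Delta=\lfloor N/(8w)\rfloor,\qquad L=\Delta N/8=\Theta(s^2/\log s).$$
Suppose that an error-free list has fewer than $L$ rules. Extend it to exactly $L$ rules by appending rules that cover everything and assign 0 to all labels. Let $C_i$ be the set of examples covered by rule $i$.

For $\Gamma\subseteq[N]$ with $|\Gamma|\le N/4$, let $\nu_\Gamma$ be the uniform distribution on the examples with $|S|=N/2$ and $S\cap\Gamma=\emptyset$. By symmetry,
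$$\nu_\Gamma=\mathbb E_{u\notin\Gamma}\,\nu_{\Gamma\cup\{u\}}.\tag{4}$$
Call $u\notin\Gamma$ *mixed* for a set $C$ if, for both $a=0$ and $a=1$, some example in $C$ has $S\cap\Gamma=\emptyset$, $u\in S$ and $z_u=a$.

If $\nu_\Gamma(C)\ge1/(4L)$, then fewer than $w$ elements outside $\Gamma$ fail to be mixed. Otherwise $C$ avoids, on the support of $\nu_\Gamma$, $w$ events of the form $\{u\in S,\ z_u=a_u\}$ with distinct $u$. When the attributes of these elements are revealed in turn, each event has conditional probability at least $(N/2-w)/(2N)\ge\frac18$. This gives $\nu_\Gamma(C)\le(7/8)^w<1/(4L)$, a contradiction.

We now build a random ordered prefix $\Gamma$, together with a counter $t$ and a set $U$ of examples. The following invariant is maintained.

> If the order of a label starts with $\Gamma$, then none of the first $t$ rules decides that label for an example in $U$ with $S\cap\Gamma=\emptyset$.

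Initially $\Gamma$ is empty, $t=0$, and $U$ contains all examples. Each of $N/4$ rounds has three steps.

1. Go through $i=t+1,\dots,\min(t+\Delta,L)$. If $\nu_\Gamma(U\cap C_i)<1/(4L)$, remove $C_i$ from $U$. Otherwise call rule $i$ *large* and record the current set $U\cap C_i$.
2. Draw $u\notin\Gamma$ uniformly. If it is mixed for all sets recorded in this round, the round *succeeds* and $t$ becomes $\min(t+\Delta,L)$.
3. Append $u$ to $\Gamma$.

A failed round clearly preserves the invariant. For a successful round, let $\Gamma$ be the prefix at its start, and take a label whose order begins with $\Gamma,u$. Suppose that a large rule of this round has the label in its head, and take the first such rule. It decides the label for all examples of its recorded set with $S\cap\Gamma=\emptyset$. Since $u$ is mixed, both values of the label occur among them, so the list makes an error. Hence no large rule contains the label. The examples covered by the other rules of the round have been removed from $U$, so the invariant holds.

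By (4), each round lowers the expectation of $\nu_\Gamma(U)$ by at most $\Delta/(4L)$. At the end this expectation is at least $\frac12$, so $\nu_\Gamma(U)>0$ with probability at least $\frac12$. A round fails with probability at most $\Delta w/(3N/4)\le\frac16$. By Markov's inequality, at least $N/8$ rounds succeed with probability at least $\frac23$.

Some outcome therefore has both $t=L$ and $\nu_\Gamma(U)>0$. This contradicts the invariant, because the last rule covers everything and contains every label. ∎

## 4 Algorithm for merging single-label lists

The upper bound is attained by a separate-and-conquer algorithm that needs only the data and the $s$ shared bodies. It runs Rivest's procedure [12] for all labels at once.

**Visiting the bodies.** The algorithm makes $s$ passes over the bodies in a fixed order. At each body it determines a head, and it appends the resulting rule unless the head is empty.

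**Choosing the head.** For each label, the algorithm considers the covered examples for which that label is still undecided. If there are any and they all have the same value, this assignment enters the head. The head is thus the union of all single-label heads of precision 1, as in the search based on decomposability in [11].

**Theorem 3.** *On a data set with $n$ labels and $s$ shared bodies, the algorithm returns an error-free list of at most $s\cdot\min(n,s)$ rules.*

*Proof.* No appended rule makes a wrong decision. Fix a label and an error-free single-label list for it. We claim that after pass $j$, the label is decided for every example covered by one of the first $j$ rules of that list.

When pass $j$ reaches the body of rule $j$, the undecided examples that it covers are, by induction, covered by none of the first $j-1$ rules. They all have the value predicted by rule $j$, so the algorithm decides them. This proves the claim. After $s$ passes, the undecided examples are covered by no rule of the single-label list and hence have the value 0.

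There are $s^2$ visits, and each pair of a label and a body is used at most once. So at most $\min(s^2,ns)$ rules are appended. ∎

**Independent bodies.** The bodies in Theorem 1 are strongly dependent. Some dependence is necessary.

**Theorem 4.** *Suppose that the $s$ shared bodies cover a random example independently of each other. For every $0<\eta<1$ and any number of labels, some list of at most $2s\lceil\eta^{-1}\ln\eta^{-1}\rceil$ rules has Hamming accuracy at least $1-2\eta$.*

*Proof.* Let the weight of a rule be the fraction of examples it covers. Cut each single-label list greedily into blocks, each being a maximal run of total weight at most $\eta$ or a single rule of greater weight. Any two consecutive blocks have total weight above $\eta$.

Make $M=2\lceil\eta^{-1}\ln\eta^{-1}\rceil$ passes over the bodies. In pass $j$, give each body the assignments that it has in the $j$-th blocks of all labels. A label can be mispredicted in only two ways. First, its list may have more than $M$ blocks while no rule in the first $M$ covers the example. This has probability at most $e^{-\eta M/2}\le\eta$. Second, the first covering rule of its list may be followed by another covering rule in the same block. By independence, this also has probability at most $\eta$. ∎

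## 5 Related work

Separate-and-conquer learning of multi-label lists with label conditions is due to Loza Mencía and Janssen [9], and the search for multi-label heads is developed in [11, 7]. We are not aware of earlier lower bounds on the length of such lists in terms of shared bodies.

The closest earlier work concerns exact merging with unchanged bodies, which is a form of the shortest common supersequence problem. Demianiuk et al. [3] study such sharing among ordered packet classification policies. Kleitman and Kwiatkowski [8] proved that a word containing all permutations of $s$ letters as subsequences has length at least $(1-o(1))s^2$. Hunter [5] showed that a word of length $(\frac12-\varepsilon)s^2$ contains only an exponentially small fraction of them. These bounds apply when each original list must be reproduced. They do not cover a list that uses other bodies or makes errors, and Theorem 4 shows that the difference can be large.

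Several of our tools are known. Beame et al. [1] use lexicographic products of permutations to obtain short common subsequences, and the first-moment estimate in Lemma 1 is classical. Lemma 3 is in the spirit of the depth-robust graphs of Erdős, Graham and Szemerédi [4], with the added requirement that one distribution must serve many orders. Encoding a bit by two variables to suppress wide conjunctions is standard in proof complexity (cf. [2]). Finally, a multi-label list with arbitrary bodies is, up to a factor of two in length, a rectangle overlay [10] of the label matrix. The removal of small sets in Theorem 2 follows the product method of Impagliazzo and Williams [6], which we iterate along a random order.

## 6 Conclusions

We determined how far multi-label heads can compress $n$ rule lists over $s$ shared bodies. In the worst case the answer is $s^{1-o(1)}\min(n,s)$ rules, both for perfect predictions and for any fixed Hamming accuracy above one half. The bound concerns the model itself, so it holds for every evaluation measure and every way of searching for heads.

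Theorem 1 is restricted to conditions on attributes, while Theorem 2 allows label conditions but requires perfect predictions and uses $2^{O(s\log s)}$ labels. It remains open whether label conditions and a small error rate together always permit lists of $s^{2-\Omega(1)}$ rules.
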